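\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{The Limits of Bias: Minimax Client Selection with Sharp Condition-Number Dependence under Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private federated learning (DPFL), favoring clients with large privacy budgets reduces noise but shifts the objective. Ma \emph{et al.} bounded this trade-off for smooth, strongly convex losses in terms of each client's budget and its loss gap at the global optimum. We prove a sharper bound for every selection distribution, under both Gaussian and Laplace noise. For Gaussian noise, we show that the minimum of this bound equals the minimax excess loss of all interactive protocols with the same zero-concentrated privacy budgets, up to absolute constants. No factor is lost in the condition number $\kappa$, and no logarithm is lost. The lower bound applies when the total budget is at most a quarter of the dimension. It also applies to any number of clients when individual budgets are bounded and the permitted gaps are at least of the order that one record can cause. The optimal rate has two notable consequences. When clients share a minimizer and their noise levels are moderately unequal, it is governed by the geometric mean of the variances of uniform and inverse-variance selection, and both rules can lose a factor $\sqrt\kappa$. When a fraction $f$ of the clients reveals nothing, the optimal loss passes through quadratic, cubic and linear regimes in $f$.
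\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that stays with its owners \cite{mcmahan}. Since gradients can reveal individual records, clients in DPFL perturb every upload before it reaches the parameter server (PS). Each client chooses its own privacy budget, so some uploads are far noisier than others. The PS can respond by selecting the noisy clients less often, at the price of optimizing a reweighted loss.

Ma \emph{et al.} \cite[Theorem 5]{ma} quantified this price for $L$-smooth, $\mu$-strongly convex losses. They describe client $n$ by its budget and its non-IID degree $\Gamma_n$, which is its excess loss at the global minimizer. Their bound has a noise term and a selection term, each multiplied by $\kappa=L/\mu$, and they select clients by minimizing it. Xu \emph{et al.} \cite{xu} give another upper bound, in which selection bias is measured by the $\ell_1$ distance from the unbiased distribution.

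Minimizing an upper bound does not show that the resulting strategy is close to optimal. Lower bounds matching up to logarithms are known for equal budgets \cite{lowy,gao} and for clients who sample one common distribution \cite{cai,auddy}. These results do not capture the model of \cite{ma}. There the non-IID degrees constrain each loss at only one point, so two clients can agree on the minimizer and still differ in curvature by a factor $\kappa$.

We determine the optimal error in this model. The main idea is that selection probability serves two purposes. One part of it confines the model to a small ball around the optimum, and this part may be heavily biased. The other part makes the model accurate for the average loss inside that ball. An analysis that lets the first part absorb the bias of the second turns out to be tight. Our contributions are as follows.

\begin{itemize}
\item We prove a convergence bound for every selection distribution (Theorem~\ref{thm:conv}). After $8\kappa$ iterations it is at most a constant times the bound of \cite{ma}. Near uniform selection, it removes the factor $\kappa$ from the noise term and has a selection term of second order.
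\item We minimize this bound by a convex program and give an explicit near-optimal distribution (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound against all interactive protocols, under either of two conditions (Theorem~\ref{thm:minimax}). To our knowledge, this is the first minimax characterization for client-specific budgets and loss gaps. It shows that a selection distribution fixed before training is optimal up to an absolute constant.
\item We evaluate the rate in closed form in two settings. In particular, the selection rule of \cite{ma} can have an actual error of order $\sqrt\kappa$ times the optimum (Proposition~\ref{prop:sep}).
\end{itemize}

Sec.~\ref{sec:prelim} sets up the problem and Sec.~\ref{sec:conv} gives the convergence bound. Sec.~\ref{sec:opt} optimizes the bound and states the minimax theorem. Sec.~\ref{sec:eval} compares selection rules, Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

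\section{Preliminary and Problem Statement}\label{sec:prelim}

\subsection{Preliminary of Differential Privacy}

Two datasets of equal size are adjacent if they differ in one record. We account for Gaussian noise through R\'enyi divergences $\mathrm D_a$, as the moments accountant \cite{abadi} does.

\begin{definition}[Zero-concentrated differential privacy \cite{bun}]
A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_a(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le a\rho$ for all $a>1$ and all adjacent $\mathcal D,\mathcal D'$.
\end{definition}

\begin{lemma}[Properties of zCDP \cite{bun}]\label{lem:zcdp}
Adding Gaussian noise of variance $\varsigma^2$ per coordinate to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\varsigma^2)$-zCDP. Budgets add under adaptive composition. If $\mathcal M$ is $\rho$-zCDP, then it is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. Moreover, $\KL(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le\rho k^2$ whenever $\mathcal D$ and $\mathcal D'$ differ in at most $k$ records.
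\end{lemma}

\subsection{Problem Statement}

There are $N$ clients. Client $n$ holds a dataset $\mathcal D_n$ of $D_n$ records and has local loss
\[
F_n(\w)=h_n(\w)+\frac1{D_n}\sum_{\zeta\in\mathcal D_n}\ell_n(\w,\zeta),\qquad \w\in\R^d.
\]
The functions $h_n$ and $\ell_n$ are public and differentiable in $\w$. For example, $h_n$ may be a regularizer. The goal is to minimize $F=\frac1N\sum_nF_n$. Let $\w^*$ be its minimizer, and let $F^*$ and $F_n^*$ be the minimum values of $F$ and $F_n$.

\begin{assumption}\label{a:sens}
$\|\nabla\ell_n(\w,\zeta)\|\le\Xi$ for all $n,\w,\zeta$. For the Laplace mechanism, this bound holds in the $\ell_1$ norm.
\end{assumption}
\begin{assumption}\label{a:curv}
Every $F_n$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a:gap}
$F_n(\w^*)-F_n^*\le\Gamma_n$ for every $n$.
\end{assumption}

These are the assumptions of \cite{ma}, with one relaxation. We bound only the data-dependent part of the gradient, because a strongly convex function cannot have bounded gradient on $\R^d$. The sensitivity of $\nabla F_n$ is still $2\Xi/D_n$.

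\noindent{\bf An Illustrative Example.} Two clients share a minimizer, and the second has $\kappa$ times the noise variance of the first. Uniform selection inherits the larger variance. Inverse-variance selection nearly ignores the second client, whose loss may be $\kappa$ times more sensitive to errors in the model. Sec.~\ref{sec:eval} shows that selecting the second client with probability of order $1/\sqrt\kappa$ beats both rules by a factor of order $\sqrt\kappa$.

\noindent{\bf Formal Problem Definition.} A \emph{protocol} has finitely many steps. In each step, a party determined by the transcript posts a message. The message depends on the transcript, the party's private randomness and, for a client, its dataset. The last message is the output $\hat\w$ of the PS. Given budgets $\rho_1,\dots,\rho_N>0$, the protocol is \emph{private} if, for each $n$ and all fixed datasets of the other clients, the transcript is $\rho_n$-zCDP in $\mathcal D_n$. Privacy is required on all datasets. The minimax excess loss is
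\[
\mathcal R=\sup_{(h_n,\ell_n)_n}\ \inf_{\text{private protocols}}\ \sup_{(\mathcal D_n)_n}\ \E F(\hat\w)-F^*.
\]
The outer supremum is over losses satisfying Assumption~\ref{a:sens}. The inner one is over \emph{admissible} data, meaning data satisfying Assumptions~\ref{a:curv} and~\ref{a:gap}.

For vectors in $\R^N$, inequalities are coordinatewise and $|x|$ is the $\ell_1$ norm. We write $\one_S$ for the indicator of a set $S$, $\one$ for the all-ones vector, and $u=\one/N$. Put $G_n=\sqrt{2L\Gamma_n}$. Smoothness gives $\|\nabla F_n(\w)\|^2\le2L(F_n(\w)-F_n^*)$, and so $\|\nabla F_n(\w^*)\|\le G_n$. The symbol $\asymp$ denotes equality up to absolute constants.

\section{Convergence Analysis with Heterogeneous Privacy}\label{sec:conv}

\subsection{DPFL Framework}

Fix a selection distribution $p$, a number $T$ of iterations and a number $K$ of uploads per iteration. Client $n$ makes $T_n=KTp_n$ uploads on average. As in \cite{ma}, each of its uploads carries independent zero-mean noise $\mathbf Z$ with $\E\|\mathbf Z\|^2=T_n^zv_n$. For the Gaussian mechanism (GM) and the Laplace mechanism (LM) with pure budget $\epsilon_n$,
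\begin{equation}\label{eq:v}
z=1,\quad v_n=\frac{2d\,\Xi^2}{\rho_nD_n^2}\quad\text{(GM)},\qquad\qquad
z=2,\quad v_n=\frac{8d\,\Xi^2}{\epsilon_n^2D_n^2}\quad\text{(LM)}.
\end{equation}
In the notation of \cite{ma}, $v_n=\Lambda\Phi_n$ and $\rho_n=\epsilon_n^2/(2c_2^2\ln(1/\delta_n))$.

Let $\gamma=8\kappa$ and $\eta_t=2/(\mu(t+\gamma))$, and fix shrinkage factors $\chi\in[0,1]^N$. Training starts from $\w^0$ and proceeds as follows.
\begin{enumerate}
\item In iteration $t$, the PS draws a multiset $\mathcal S_t$ of $K$ clients independently from $p$.
\item For each draw, the selected client uploads $\hat{\mathbf g}_n^t=\nabla F_n(\w^{t-1})+\mathbf e+\mathbf Z$. The stochastic-gradient errors $\mathbf e$ are conditionally independent, with mean zero and $\E\|\mathbf e\|^2\le\sigma^2$.
\item The PS sets $\w^t=\w^{t-1}-\eta_t\mathbf g^t$, where
\[
\mathbf g^t=\frac1K\sum_{n\in\mathcal S_t}\big[(1-\chi_n)\hat{\mathbf g}_n^t+\chi_n\nabla h_n(\w^{t-1})\big].
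\]
\item The output is $\bar\w=\sum_{t=1}^T\alpha_t\w^{t-1}/\sum_{t=1}^T\alpha_t$, where $\alpha_t=(t+\gamma-1)(1-2L\eta_t)$.
\end{enumerate}

\noindent{\bf Remarks.} With $\chi=0$, these are the iterates analyzed in \cite{ma}. The only change is the averaged output, a standard device \cite{lacoste,stich} that costs no privacy. Shrinkage is included to handle clients whose noise overwhelms the largest possible signal $\Xi$. The realized number of uploads is random, and Sec.~\ref{sec:program} enforces the budgets exactly.

\subsection{Convergence Analysis of DPFL}

Define the aggregate noise, the shrinkage bias and the transient error by
\begin{gather*}
V=\sum_np_n^2(1-\chi_n)^2T_n^{z-1}v_n,\qquad B=\Xi\ip p\chi,\\
E_T=\frac{\mu\gamma^2\|\w^0-\w^*\|^2}{2T^2}+\frac{8L\ip p\Gamma+4\Xi B+2\sigma^2/K}{\mu T}.
\end{gather*}
For $\chi=0$ and $\Gamma_n=F_n(\w^*)-F_n^*$, the bound of \cite[Theorem 5]{ma} on the last iterate is
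\begin{equation}\label{eq:old}
\frac{\frac{L\gamma}2\|\w^0-\w^*\|^2+\frac{4\kappa\sigma^2}{\mu K}+4\kappa^2\ip p\Gamma}{\gamma+T}
+\frac{T}{\gamma+T}\frac{4\kappa V}\mu+\frac{3\kappa}2\ip{p-\varrho u}\Gamma .
\end{equation}
Here $\varrho\ge0$ is the lower bound on the selection skew of \cite{cho}. We use only that it satisfies, for all $\w$,
\begin{equation}\label{eq:skew}
\sum_np_n(F_n(\w)-F_n^*)\ge\frac\varrho N\sum_n(F_n(\w)-F_n^*).
\end{equation}

Our bound splits a multiple of $p$ into two parts. The part $q$ is analyzed through gradients at $\w^*$, and the part $s$ through loss values.

\begin{definition}[Imbalance and curvature margin]
For $q,s\in\R_+^N$, let
\[
\beta(q)=\min_{\nu\in\R}\sum_n|q_n-\nu|G_n,\qquad
m(q,s)=\mu|s|+2\sum_n\min\{\mu(q_n-u_n),\,L(q_n-u_n)\}.
\]
Also let $\gap(s)=\sum_ns_nF_n(\w^*)-\min_\w\sum_ns_nF_n(\w)$, which is at most $\ip s\Gamma$.
\end{definition}

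\begin{theorem}[Convergence under any selection distribution]\label{thm:conv}
Let Assumptions~\ref{a:sens}--\ref{a:gap} hold. For either mechanism, every $T\ge1$, and all $\lambda>0$ and $q,s\in\R_+^N$ with $q+s=\lambda p$ and $m(q,s)>0$,
\begin{equation}\label{eq:new}
\E F(\bar\w)-F^*\le\underbrace{\lambda E_T}_{\text{Transient}}+\underbrace{\frac{2\lambda V}\mu}_{\text{Noise}}+\underbrace{2\,\gap(s)+\frac{(\beta(q)+2\lambda B)^2}{m(q,s)}}_{\text{Bias}} .
\end{equation}
The same holds for any positive noise levels $v_n$ in place of \eqref{eq:v}.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The algorithm does not use the split, so the best split always applies. Two simple choices give a direct comparison with \eqref{eq:old}.

\begin{corollary}
Let $\chi=0$.
\begin{enumerate}
\item For every $p$ and $T\ge\gamma$, some split makes \eqref{eq:new} at most $12$ times \eqref{eq:old}.
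\item If $p_n\ge1/(4N)$ for all $n$, then
\[
\E F(\bar\w)-F^*\le4E_T+\frac{8V}\mu+\frac{16\kappa}3\Big(\sum_n\big|p_n-\tfrac1N\big|\sqrt{\Gamma_n}\Big)^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), take $q=0$ and $s=3\kappa p$. Then $m=L$, and \eqref{eq:new} equals $3\kappa E_T+6\kappa V/\mu+6\kappa\,\gap(p)$. Applying \eqref{eq:skew} at the minimizer of $\sum_np_nF_n$ gives $\gap(p)\le\ip{p-\varrho u}\Gamma$. Now compare term by term, using $\gamma+T\le2T$. For 2), take $q=4p$, $s=0$ and $\nu=4/N$. Then $m=6\mu$.
\end{proof}

The form of $m$ explains the gain from splitting:
\begin{itemize}
\item Each unit of weight missing from a client lowers the margin by $2L$, because that client's loss may be steep.
\item Each unit of weight in $s$ restores $\mu$ of margin and adds at most $2\Gamma_n$ to the bias. Clients with small gaps therefore act as a regularizer centered near the unknown optimum.
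\end{itemize}

\section{Optimizing Client Selection}\label{sec:opt}

From here on we use GM and exact local gradients, so $z=1$ and $\sigma=0$.

\subsection{Optimizing Convergence Rate}\label{sec:program}

For $x\in\R_+^N$, the combined cost of noise and shrinkage is
\begin{equation}\label{eq:Omega}
\Omega(x)=\min_{\chi\in[0,1]^N}\Big\{\Big(\sum_n(1-\chi_n)^2x_n^2v_n\Big)^{1/2}+\Xi\ip x\chi\Big\}.
\end{equation}
We choose the selection distribution through the program
\[
\mathbb P:\qquad \mathcal J^*=\inf_{q,s\ge0,\ m(q,s)>0}\mathcal J(q,s),\qquad
\mathcal J(q,s)=\ip s\Gamma+\frac{(\Omega(q+s)+\beta(q))^2}{m(q,s)} .
\]
Given a feasible $(q,s)$, set $\lambda=|q+s|$ and $p=(q+s)/\lambda$, and let $\chi$ attain $\Omega(q+s)$. To enforce the budgets, the PS draws the whole schedule in advance and redraws it until every client $n$ appears at most $2T_n$ times. Each client doubles its noise variance. We call this the \emph{capped} framework.

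\begin{proposition}\label{prop:cap}
The program $\mathbb P$ is convex, and the capped framework is private. If $T_n\ge3\ln(2N)$ whenever $p_n>0$, its expected excess loss is at most $2\lambda E_T+16\mathcal J(q,s)$. Consequently $\mathcal R\le16\mathcal J^*$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{Solution}

The value of $\mathbb P$ is described by the set
\[
\C=\Big\{c\in[0,\Xi]^N:\ \sum_nc_n^2/v_n\le1\Big\}
\]
and the function $H(y)=\max\{\ip uc:\ c\in\C,\ c\le y\}$ on $\R_+^N$. Informally, $\C$ contains the gradient shifts whose direction the privacy budgets can hide. The number $H(y)$ is the largest hidden average shift when client $n$ shifts by at most $y_n$.

\begin{lemma}[Duality]\label{lem:dual}
For $x,y\in\R_+^N$, we have $\Omega(x)=\max_{c\in\C}\ip xc$ and
\begin{equation}\label{eq:dual}
H(y)=\min_{0\le q\le u}\{\Omega(q)+\ip{u-q}y\}.
\end{equation}
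The function $H$ is continuous, monotone and subadditive, and $H(ty)\ge tH(y)$ for $t\in[0,1]$.
\end{lemma}

\begin{definition}[Critical radius and hidden slope]\label{def:rate}
Let $S(r)=\{n:\Gamma_n<\mu r^2\}$. The critical radius $r_*$ is the largest $r$ such that
\[
\text{(i)}\quad\mu r\one_{S(r)}\in\C,\qquad\qquad\text{(ii)}\quad H(\mu r\one+G)\ge\mu r .
\]
The hidden slope at radius $r$ is
\[
W(r)=H(Lr\one)+\min\{H(G),A(r)\},\qquad A(r)=\frac1N\sum_n\min\{Lr,G_n\}.
\]
\end{definition}

Both conditions hold for small $r>0$, are preserved when $r$ decreases, and are preserved under increasing limits. Condition (i) fails for large $r$. Hence $r_*$ exists and lies in $(0,\infty)$. Note also that $0<W(r)\le2Lr$ for $r>0$.

Let $q[y]$ denote a minimizer in \eqref{eq:dual}. For $r>r_*$, we build a selection distribution in three steps.
\begin{enumerate}
\item \emph{Anchor.} If (i) fails at $r$, let $\pi$ be the distribution on $S(r)$ with $\pi_n\propto1/v_n$. Otherwise (ii) fails, and we let $\pi\propto q[\mu r\one+G]$.
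\item \emph{Corrector.} If $H(G)\le A(r)$, let $q^0=q[Lr\one+G]$. Otherwise obtain $q^0$ from $q[Lr\one]$ by zeroing the coordinates with $G_n>Lr$.
\item \emph{Mixture.} Let $p\propto q^0+\omega\pi$, where $\omega=3W(r)/(\mu r)$.
\end{enumerate}

\begin{theorem}[Explicit selection]\label{thm:upper}
For every $r>r_*$, the vector $q^0+\omega\pi$ has a feasible split $(q,s)$ with $\mathcal J(q,s)\le19\,rW(r)$ and $|q+s|\le1+6\kappa$. Hence $\mathcal J^*\le19\,r_*W(r_*)$.
\end{theorem}

Lemma~\ref{lem:dual} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\subsection{Minimax Optimality}

Our main result is that no private protocol does substantially better.

\begin{theorem}[Minimax excess loss]\label{thm:minimax}
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_n\rho_n\le d/4$;
\item[(b)] for all $n$, $\rho_n\le\min\{1,d/8\}$ and $\Gamma_n\ge10\,\Xi^2/(\mu\min_jD_j^2)$.
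\end{enumerate}
Then, for an absolute constant $c_0>0$,
\[
c_0\,r_*W(r_*)\ \le\ \mathcal R\ \le\ 16\mathcal J^*\ \le\ 304\,r_*W(r_*).
\]
The two upper bounds hold without (a) or (b).
\end{theorem}

Condition (a) allows all values of $\kappa$, $\Gamma_n$ and $D_n$. Condition (b) allows any number of clients in any dimension. It asks that the permitted gaps exceed the scale $\Xi^2/(\mu D^2)$ set by one record of the smallest dataset.

The lower bound is proved in Appendix~\ref{app:lower}. It uses radial losses tilted in a common hidden direction. Their curvature varies with the client and with the radius, which produces the exact dependence on $\kappa$ while respecting every $\Gamma_n$.

\subsection{Discussion}

\noindent{\bf Adaptive Protocols.} The lower bound covers adaptive selection, local training, nonlinear aggregation and any number of rounds. Under (a) or (b), none of these improves the worst-case error by more than a constant factor.

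\noindent{\bf Required Information.} Solving $\mathbb P$ requires $L$, $\mu$, $\Xi$, the $v_n$ and valid upper bounds $\Gamma_n$. It consumes no privacy budget. We do not address estimating these parameters from data.

\noindent{\bf Scope.} Optimality is proved for zCDP budgets. We claim no matching lower bound for LM, or for protocols constrained only by one pair $(\epsilon_n,\delta_n)$ per client. We have not optimized the constants or the number of iterations.

\section{Performance Evaluation}\label{sec:eval}

Our evaluation is analytical. We compute $r_*W(r_*)$ in two settings. By Theorem~\ref{thm:minimax}, this gives the order of $\mathcal R$ whenever (a) or (b) holds.

\subsection{Clients with a Common Minimizer}

Let $\Gamma=0$, so the local losses share a minimizer but need not coincide. The program of \cite{ma} then returns inverse-variance selection, $p_n\propto1/v_n$ \cite[Proposition 1]{ma}. This rule has aggregate noise $V_{\rm inv}=(\sum_n1/v_n)^{-1}$. Uniform selection has $V_{\rm uni}=N^{-2}\sum_nv_n\ge V_{\rm inv}$.

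\begin{corollary}[Geometric-mean law]\label{cor:geo}
If $\Gamma=0$, then $r_*=\min\{\sqrt{V_{\rm inv}},\Xi\}/\mu$ and $W(r_*)=H(Lr_*\one)$. If also $v_n/(\sum_jv_j)^{1/2}\le\min\{\Xi,\kappa\sqrt{V_{\rm inv}}\}$ for all $n$, then
\[
r_*W(r_*)=\frac{\sqrt{V_{\rm uni}V_{\rm inv}}}{\mu}.
\]
\end{corollary}
\begin{proof}
Here $G=0$, and both (i) and (ii) say that $\mu r\one\in\C$. This gives the first claim. By Cauchy--Schwarz, $\ip uc\le\sqrt{V_{\rm uni}}$ on $\C$. Under the extra hypothesis, the vector $c_n=v_n/(\sum_jv_j)^{1/2}$ lies in $\C$ and attains this value. Thus $V_{\rm inv}\le V_{\rm uni}\le\Xi^2$, so $Lr_*=\kappa\sqrt{V_{\rm inv}}$ and $c\le Lr_*\one$.
\end{proof}

This rate is attained by $q=u$ and $s_n=3\sqrt{V_{\rm uni}V_{\rm inv}}/v_n$, for which $\mathcal J\le\frac{16}3\sqrt{V_{\rm uni}V_{\rm inv}}/\mu$. The next result, proved in Appendix~\ref{app:sep}, shows that neither component of this mixture suffices alone.

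\begin{proposition}[Separation]\label{prop:sep}
Let $N=2$, $\Gamma=0$, $v_1=v$ and $v_2=\kappa v\le\Xi^2$. Then $r_*W(r_*)=\sqrt\kappa\,v/(2\mu)$. In contrast, for $\chi=0$ and every $T\ge\gamma$, uniform and inverse-variance selection each have worst-case expected excess loss at least $c_1\kappa v/\mu$, where $c_1>0$ is absolute. This holds for both $\w^T$ and $\bar\w$.
\end{proposition}

\subsection{A Fraction of Fully Private Clients}

\begin{corollary}[Three regimes]
Let $\Gamma_n=\Gamma_0>0$ for all $n$, and let $\Xi\ge3L\sqrt{\Gamma_0/\mu}$. Let $v_n\to\infty$ for a fraction $f\in(0,1/2]$ of the clients, and $v_n\to0$ for the others. Then
\[
\lim r_*W(r_*)\asymp
\begin{cases}
\kappa f^2\,\Gamma_0,& f\le\kappa^{-1},\\
\kappa^2f^3\,\Gamma_0,& \kappa^{-1}\le f\le\kappa^{-1/2},\\
\kappa f\,\Gamma_0,& f\ge\kappa^{-1/2}.
\end{cases}
\]
\end{corollary}
\begin{proof}
Write $G_0=\sqrt{2L\Gamma_0}$. We have $H(t\one)\to f\min\{t,\Xi\}$ uniformly in $t\ge0$. Condition (i) eventually reads $r\le\sqrt{\Gamma_0/\mu}$, and on this range $Lr+G_0\le\Xi$. The threshold in (ii) is given in the limit by $f(\mu r+G_0)=\mu r$. Hence $r_*$ tends to
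\[
r=\min\Big\{\sqrt{\Gamma_0/\mu},\ \frac{fG_0}{(1-f)\mu}\Big\}\asymp\sqrt{\Gamma_0/\mu}\,\min\{1,f\sqrt\kappa\}.
\]
Since $Lr\ge fG_0$, the slope $W(r_*)$ tends to $f(Lr+G_0)$. Multiplying by $r$ gives the three cases.
\end{proof}

This limit is compatible with (a): send $\rho_n\to0$ in the first group and $D_n\to\infty$ in the second. In the cubic regime, the private clients move the optimum by about $fG_0/\mu$. They also contribute curvature $fL$, which penalizes the square of this displacement.

\section{Related Work}\label{sec:related}

\subsection{Biased Client Selection}

Loss gaps were used to measure heterogeneity by Li \emph{et al.} \cite{li}. Cho \emph{et al.} \cite{cho} introduced selection skew, and Rodio \emph{et al.} \cite{rodio} traded optimization error against the bias of reweighted aggregation. Our model and the idea of optimizing a convergence bound over $p$ come from \cite{ma}. Xu \emph{et al.} \cite{xu} also optimize selection by a convex program, and they treat clipping, local steps and non-convex losses, which we do not. Their strongly convex bound multiplies both the noise and the squared selection distance by a factor of order at least $L/\mu^2$. Our weighted telescoping argument follows \cite{lacoste,stich}. What is new in our upper bound is the split of the weights and the mixture that makes it tight.

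\subsection{Optimal Rates under Differential Privacy}

Bassily \emph{et al.} \cite{bassily} proved tight bounds for centralized private empirical risk minimization, using losses that are linear in the records. Lowy and Razaviyayn \cite{lowy} and Gao \emph{et al.} \cite{gao} obtained near-optimal rates without a trusted server, and \cite{lowy} includes upper bounds for unequal budgets. For clients sampling a common distribution, Cai \emph{et al.} \cite{cai} treat nonparametric regression with unequal budgets. In the same setting, Auddy \emph{et al.} \cite{auddy} show that inverse-variance weights are nearly optimal for parameter error in $M$-estimation. Xiang \emph{et al.} \cite{xiang} give matching bounds for user-level privacy with a trusted server and Byzantine clients.

The closest minimax result on biased weights that we know is due to Chaudhuri and Courtade \cite{chaudhuri}. They estimate means and frequencies in the central model when data and privacy demands are correlated. Curvature plays no role in those problems.

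Our lower bound uses several established ideas. Pairing a linear procedure with a hardest perturbation by duality goes back to Donoho \cite{donoho}. Deriving information bounds from group privacy follows \cite{bun}, and the product structure of transcripts is standard in communication complexity \cite{baryossef}. The new ingredient is the family of losses in Lemma~\ref{lem:hard}.

\section{Conclusion}\label{sec:conclusion}

We sharpened the convergence bound for DPFL with biased client selection. For zCDP budgets, under either condition of Theorem~\ref{thm:minimax}, the optimized bound has the minimax order $r_*W(r_*)$. A fixed mixture of an anchor and a corrector attains it. Our results leave open the exact rate under pure privacy, and the rate when both conditions fail.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
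\bibitem{ma} J. Ma, Y. Zhou, Q. Li, Q. Z. Sheng, L. Cui, and J. Liu, ``The power of bias: Optimizing client selection in federated learning with heterogeneous differential privacy,'' arXiv:2408.08642, 2024.
\bibitem{xu} R. Xu, Y.-J. A. Zhang, and J. Huang, ``Tackling privacy heterogeneity in differentially private federated learning,'' arXiv:2602.22633, 2026.
\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{ICLR}, 2023.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' arXiv:2407.09690, 2024.
\bibitem{cai} T. T. Cai, A. Chakraborty, and L. Vuursteen, ``Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints,'' arXiv:2406.06755, 2024.
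\bibitem{auddy} A. Auddy, X. Peng, and S. Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
\bibitem{abadi} M. Abadi \emph{et al.}, ``Deep learning with differential privacy,'' in \emph{ACM CCS}, 2016.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{lacoste} S. Lacoste-Julien, M. Schmidt, and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
\bibitem{stich} S. U. Stich, ``Unified optimal analysis of the (stochastic) gradient method,'' arXiv:1907.04232, 2019.
\bibitem{cho} Y. J. Cho, J. Wang, and G. Joshi, ``Towards understanding biased client selection in federated learning,'' in \emph{AISTATS}, 2022.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020.
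\bibitem{rodio} A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, ``Federated learning under heterogeneous and correlated client availability,'' arXiv:2301.04632, 2023.
\bibitem{bassily} R. Bassily, A. Smith, and A. Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{FOCS}, 2014.
\bibitem{xiang} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Optimal Byzantine-resilient federated learning with user-level differential privacy,'' arXiv:2611.10898, 2026.
\bibitem{chaudhuri} S. Chaudhuri and T. A. Courtade, ``Private estimation when data and privacy demands are correlated,'' in \emph{FORC}, 2025.
\bibitem{donoho} D. L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann. Statist.}, vol. 22, no. 1, 1994.
\bibitem{baryossef} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, no. 4, 2004.
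\end{thebibliography}

\appendices

\section{Notation List}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\rho_n,\ v_n$ & privacy budget and noise level of client $n$\\
$\Gamma_n,\ G_n$ & bounds on its loss gap and gradient norm at $\w^*$\\
$p,\ u,\ \chi$ & selection distribution, uniform distribution, shrinkage factors\\
$\beta,\ m,\ \Omega$ & imbalance, curvature margin, noise cost\\
$\C,\ H$ & hidden gradient shifts and their largest capped average\\
$r_*,\ W$ & critical radius and hidden slope\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Write $y(\w)=\sum_np_n(F_n(\w)-F_n(\w^*))$, which may be negative. We first relate it to the excess loss.

\begin{lemma}\label{lem:transfer}
Let $q,s\ge0$ and $q+s=\lambda p$. For every $\w$, with $r=\|\w-\w^*\|$,
\[
F(\w)-F^*\le\lambda y(\w)+2\,\gap(s)+\beta(q)r-\tfrac14m(q,s)r^2 .
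\]
\end{lemma}
\begin{proof}
Put $y_n=F_n(\w)-F_n(\w^*)$, $a_n=\ip{\nabla F_n(\w^*)}{\w-\w^*}$ and $b_n=y_n-a_n$. Then $\sum_na_n=0$, $|a_n|\le G_nr$ and $\mu r^2/2\le b_n\le Lr^2/2$. Also $\ip ub=F(\w)-F^*$. Since $\ip qa=\ip{q-\nu\one}a$ for every $\nu$,
\begin{align*}
\sum_nq_ny_n&=\ip ub+\ip qa+\ip{q-u}b\\
&\ge F(\w)-F^*-\beta(q)r+\frac{r^2}2\sum_n\min\{\mu(q_n-u_n),L(q_n-u_n)\}.
\end{align*}
If $s\ne0$, the function $\sum_ns_nF_n$ is $\mu|s|$-strongly convex. With $\w_s$ its minimizer,
\[
\frac{\mu|s|}4r^2\le\frac{\mu|s|}2\|\w-\w_s\|^2+\frac{\mu|s|}2\|\w^*-\w_s\|^2\le\sum_ns_ny_n+2\,\gap(s).
\]
The inequality between the outer terms is trivial for $s=0$. Add the two estimates and use $\sum_n(q_n+s_n)y_n=\lambda y(\w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $r_t=\|\w^t-\w^*\|$. Condition on the first $t-1$ iterations and write $\w=\w^{t-1}$. Given that client $n$ is drawn, its term in $\mathbf g^t$ has mean
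\[
\nabla F_n(\w)-\chi_n(\nabla F_n(\w)-\nabla h_n(\w)).
\]
This vector is within $\chi_n\Xi$ of $\nabla F_n(\w)$. Its squared norm is therefore at most $4L(F_n(\w)-F_n^*)+2\chi_n\Xi^2$. Strong convexity and Jensen's inequality give
\begin{align*}
\E\ip{\mathbf g^t}{\w-\w^*}&\ge y(\w)+\tfrac\mu2r_{t-1}^2-Br_{t-1},\\
\E\|\mathbf g^t\|^2&\le4Ly(\w)+M,\qquad M=4L\ip p\Gamma+2\Xi B+\sigma^2/K+TV.
\end{align*}
Here we used $\frac1K\sum_np_n(1-\chi_n)^2T_n^zv_n=TV$.

Since $L\eta_t\le1/4$, we have $B\le2B(1-2L\eta_t)$. Set $Y_t=\E[y(\w^{t-1})-2Br_{t-1}]$. Expanding the update and taking full expectations gives
\[
2\eta_t(1-2L\eta_t)Y_t\le(1-\mu\eta_t)\E r_{t-1}^2-\E r_t^2+\eta_t^2M.
\]
Multiply by $(t+\gamma)(t+\gamma-1)$:
\[
\frac4\mu\alpha_tY_t\le(t+\gamma-1)(t+\gamma-2)\E r_{t-1}^2-(t+\gamma)(t+\gamma-1)\E r_t^2+\frac{4M}{\mu^2}.
\]
The right side telescopes. Also $\alpha_t\ge t+\gamma-1-4\kappa\ge t$, so $\sum_t\alpha_t\ge T^2/2$. Hence
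\begin{equation}\label{eq:avg}
\frac{\sum_t\alpha_tY_t}{\sum_t\alpha_t}\le\frac{\mu\gamma^2r_0^2}{2T^2}+\frac{2M}{\mu T}=E_T+\frac{2V}\mu .
\end{equation}
Lemma~\ref{lem:transfer} and the inequality $br-mr^2/4\le b^2/m$ give
\[
\E F(\w^{t-1})-F^*\le\lambda Y_t+2\,\gap(s)+\frac{(\beta(q)+2\lambda B)^2}{m(q,s)}.
\]
Average with weights $\alpha_t$, and apply \eqref{eq:avg} and the convexity of $F$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:dual}, Proposition~\ref{prop:cap} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\mathcal K\subset\R_+^N$ be compact, convex and closed under decreasing coordinates within $\R_+^N$. For $x,y\ge0$, the bilinear minimax theorem gives
\begin{align*}
\max_{c\in\mathcal K,\,c\le y}\ip xc&=\max_{c\in\mathcal K}\sum_nx_n\min\{c_n,y_n\}
=\max_{c\in\mathcal K}\min_{0\le q\le x}\{\ip qc+\ip{x-q}y\}\\
&=\min_{0\le q\le x}\Big\{\max_{c\in\mathcal K}\ip qc+\ip{x-q}y\Big\}.
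\end{align*}
Taking $\mathcal K=\{c\ge0:\sum_nc_n^2/v_n\le1\}$, $y=\Xi\one$ and $q_n=(1-\chi_n)x_n$ gives the formula for $\Omega$. Taking $\mathcal K=\C$ and $x=u$ gives \eqref{eq:dual}. The remaining properties follow from $H(y)=\max_{c\in\C}\sum_nu_n\min\{c_n,y_n\}$.
\end{proof}

In particular, $\Omega$ is monotone, subadditive and positively homogeneous. The function $\beta$ is a seminorm.

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
The function $\Omega(q+s)+\beta(q)$ is nonnegative and convex, and $m$ is concave. On $a\ge0$, $b>0$, the map $a^2/b$ is convex, nondecreasing in $a$ and nonincreasing in $b$. So $\mathbb P$ is convex.

The schedule is independent of the data. By Lemma~\ref{lem:zcdp}, each upload of client $n$ costs $\rho_n/(2T_n)$, and there are at most $2T_n$ uploads. This proves privacy.

In an unconditioned schedule, the Chernoff bound shows that client $n$ appears more than $2T_n$ times with probability at most $e^{-T_n/3}\le1/(2N)$ when $p_n>0$. So a schedule is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expectation of the nonnegative excess loss. Theorem~\ref{thm:conv} with noise levels $2v_n$ thus gives the bound
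\[
2\Big[\lambda E_T+\frac{4\lambda V}\mu+2\ip s\Gamma+\frac{(\beta(q)+2\lambda B)^2}{m}\Big].
\]
We have $m\le2\mu\lambda$, so $4\lambda V/\mu\le8(\lambda\sqrt V)^2/m$. Our choice of $\chi$ gives $\lambda\sqrt V+\lambda B=\Omega(q+s)$. The bound is therefore at most $2\lambda E_T+16\mathcal J(q,s)$.

If admissible data exist, there is a point $\w^0$ with $\|\frac1N\sum_n\nabla h_n(\w^0)\|\le\Xi$, since any admissible minimizer qualifies. Fix such a point independently of the actual data. Then $\|\nabla F(\w^0)\|\le2\Xi$, so $\|\w^0-\w^*\|\le2\Xi/\mu$. Hence $E_T\to0$ uniformly over admissible data, and $\mathcal R\le16\mathcal J^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $W=W(r)$. We first show that the corrector satisfies
\begin{equation}\label{eq:corr}
\Omega(q^0)+Lr|u-q^0|+\beta(q^0)\le W.
\end{equation}
If $H(G)\le A(r)$, take $\nu=1/N$ to get $\beta(q^0)\le\ip{u-q^0}G$. The left side is then at most $H(Lr\one+G)\le H(Lr\one)+H(G)=W$.

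Otherwise, zeroing coordinates of $q[Lr\one]$ does not increase $\Omega$. It increases the second term by at most $\frac1N\sum_{G_n>Lr}Lr$. Taking $\nu=0$ gives $\beta(q^0)\le\frac1N\sum_{G_n\le Lr}G_n$. The left side is then at most $H(Lr\one)+A(r)=W$.

\emph{Case 1: (i) fails.} Then $S(r)$ is nonempty and
\[
\Omega(\pi)\le\min\Big\{\Xi,\Big(\sum_{n\in S(r)}1/v_n\Big)^{-1/2}\Big\}<\mu r.
\]
Take $q=q^0$ and $s=\omega\pi$. By \eqref{eq:corr},
\[
m=\mu\omega-2L|u-q^0|\ge W/r,\qquad \Omega(q+s)+\beta(q)\le W+\omega\mu r=4W.
\]
Also $\ip s\Gamma\le\omega\mu r^2=3rW$. Hence $\mathcal J\le19rW$.

\emph{Case 2: (i) holds and (ii) fails.} For $q'=q[\mu r\one+G]$, equation \eqref{eq:dual} gives $\Omega(q')+\ip{u-q'}G<\mu r|q'|$. Thus $q'\ne0$ and $\Omega(\pi)+\beta(\pi)<\mu r$. Take $q=q^0+\omega\pi$ and $s=0$. The margin grows with slope at least $2\mu$ in each $q_n$, so
\[
m\ge2\mu\omega-2L|u-q^0|\ge4W/r.
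\]
Again $\Omega(q)+\beta(q)\le4W$, so $\mathcal J\le4rW$.

In both cases $|q+s|\le1+\omega\le1+6\kappa$. Finally, let $r\downarrow r_*$ and use the continuity of $W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

The upper bounds follow from Proposition~\ref{prop:cap} and Theorem~\ref{thm:upper}. For the lower bound, we construct losses with a hidden direction, realize them by datasets, and bound what a transcript reveals about that direction.

\subsection{Hard Losses}

\begin{lemma}\label{lem:hard}
There are radial, $L$-smooth, $\mu$-strongly convex functions $h_n$ with $h_n(0)=0$, a vector $c\in\frac1{200}\C$, and a radius $\bar r>0$ with the following properties. For every unit vector $\theta$, the losses $F_n=h_n-c_n\ip\theta\cdot$ satisfy:
\begin{enumerate}
\item $\w^*=\bar r\theta$, and $F_n(\w^*)-F_n^*\le\Gamma_n/40$ for all $n$;
\item $-F^*\ge\Delta$, where $\Delta=r_*W(r_*)/(2\cdot10^6)$;
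\item $t\mapsto h_n(t\theta)$ is $(L/2)$-strongly convex on $[\bar r,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r_*$, $W=W(r)$ and $W_2=\min\{H(G),A(r)\}$.

\emph{Choice of shifts.} By (ii), there is $c'\in\C$ with $c'\le\mu r\one+G$ and $\ip u{c'}\ge\mu r$. By (i), $c''=\mu r\one_{S(r)}$ lies in $\C$, and $\ip u{c''}\le\mu r$. The segment from $c''$ to the coordinatewise maximum of $c'$ and $c''$ therefore contains a vector $c^0$ with
\[
c^0\in2\C,\qquad\ip u{c^0}=\mu r,\qquad\mu r\one_{S(r)}\le c^0\le\mu r\one+G.
\]
Let $c^1$ attain $H(Lr\one)$. By scaling down a maximizer of $H(G)$ and the vector $(\min\{Lr,G_n\})_n$, choose $c^2\in\C$ and $b\ge0$ with
\[
c^2\le G,\qquad b_n\le\min\{Lr,G_n\},\qquad\ip u{c^2}=\ip ub=W_2.
\]
The superscripts on $c^0,c^1,c^2$ are indices.

\emph{Construction.} Define
\begin{align*}
\phi_n^0(\w)&=\tfrac\mu2\|\w\|^2+\tfrac{L-\mu}4(\|\w\|-r)_+^2-c_n^0\ip\theta\w,\\
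\phi_n^1(\w)&=\tfrac{c_n^1}{2r}\|\w\|^2-c_n^1\ip\theta\w,\\
\phi_n^2(\w)&=\tfrac L2\big(\|\w\|-r+b_n/L\big)_+^2-c_n^2\ip\theta\w.
\end{align*}
Let $\phi_n=\phi_n^0+\tau(\phi_n^1+\phi_n^2)$ with $\tau=(L-\mu)/(4L)\le1/4$. All these functions vanish at $0$. Half the squared distance to a ball is convex and $1$-smooth. Since $c_n^1\le Lr$, the function $\phi_n$ is $\mu$-strongly convex and has smoothness constant at most $\mu+(L-\mu)/2+2\tau L=L$.

\emph{Minimizer and minimum.} At $r\theta$, the three gradients are $(\mu r-c_n^0)\theta$, $0$ and $(b_n-c_n^2)\theta$. Each averages to zero over $n$, so $r\theta$ minimizes $\frac1N\sum_n\phi_n$. The three average values there are
\[
-\frac{\mu r^2}2,\qquad-\frac{rH(Lr\one)}2,\qquad\frac1N\sum_n\frac{(b_n)^2}{2L}-rW_2\le-\frac{rW_2}2.
\]
Using $W\le2Lr$, we get
\[
-\frac1N\sum_n\phi_n(r\theta)\ge\frac{\mu r^2}2+\frac{\tau rW}2\ge rW\Big(\frac\mu{4L}+\frac{L-\mu}{8L}\Big)\ge\frac{rW}8 .
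\]

\emph{Gaps.} Each component attains its minimum on the ray through $\theta$. We bound its value at $r\theta$ minus its minimum.
\begin{itemize}
\item If $c_n^0\ge\mu r$, the gap of $\phi_n^0$ is $(c_n^0-\mu r)^2/(L+\mu)\le2\Gamma_n$. Otherwise $n\notin S(r)$, and the gap is $(\mu r-c_n^0)^2/(2\mu)\le\mu r^2/2\le\Gamma_n/2$.
\item The gap of $\phi_n^1$ is zero.
\item The gap of $\phi_n^2$ is $(b_n-c_n^2)^2/(2L)\le\Gamma_n$, because both numbers lie in $[0,G_n]$.
\end{itemize}
The gap of a sum is at most the sum of the gaps, so $\phi_n$ has gap at most $3\Gamma_n$.

\emph{Rescaling.} Put $\varepsilon=1/500$ and $F_n(\w)=\varepsilon^2\phi_n(\w/\varepsilon)$, and let $h_n$ be its radial part. This preserves curvature and multiplies gaps and minimum values by $\varepsilon^2$. We obtain $\bar r=\varepsilon r$ and $c=\varepsilon(c^0+\tau c^1+\tau c^2)\in\frac1{200}\C$. Property 3) comes from $\phi_n^0$, whose radial curvature beyond $r$ is $(L+\mu)/2$.
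\end{proof}

\subsection{Datasets}

Use these $h_n$, records in the ball $\|\zeta\|\le\Xi$, and $\ell_n(\w,\zeta)=-\ip\zeta\w$. Assumptions~\ref{a:sens} and~\ref{a:curv} then hold for all datasets. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Set $t_n=c_nD_n/\Xi\le D_n$. By \eqref{eq:v},
\begin{equation}\label{eq:tn}
\sum_n\rho_nt_n^2=2d\sum_n\frac{(c_n)^2}{v_n}\le\frac d{20000}.
\end{equation}

\emph{Under (a).} Give client $n$ exactly $k_n=\lceil t_n\rceil$ records equal to $(t_n/k_n)\Xi\theta$, and set all other records to zero. The mean record is $c_n\theta$, so the data are admissible by Lemma~\ref{lem:hard}.

\emph{Under (b).} Rounding up for many clients could reveal too much, so we round small values at random. Let $I=\{n:t_n\le1/20\}$. Clients outside $I$ are treated as under (a), and satisfy $k_n\le20t_n$. If $I$ is empty, nothing more is needed.

Otherwise, let $n_0\in I$ have the smallest $D_n$ in $I$, and put $a=\Xi/D_{n_0}$. Give each $n\in I$ one record $X_n\Xi\theta$, and set its other records to zero. Here $X_{n_0}=1$, and the other $X_n$ are Bernoulli$(20t_n)$, independent of each other and of $\theta$. Write the mean record of client $n$ as $\hat c_n\theta$. Then $|\hat c_n-c_n|\le a$ for all $n$.

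Call the data \emph{good} if $\ip u{\hat c}\ge\ip uc$, and let $x=\sum_{n\in I}c_n$. If $x\le a$, client $n_0$ alone makes the data good. Otherwise, $\sum_{n\in I}\hat c_n$ dominates the sum in which $X_{n_0}$ is also Bernoulli$(20t_{n_0})$. That sum has mean $20x$ and variance at most $20xa\le20x^2$. By Chebyshev's inequality, the data fail to be good with probability at most $20/361<1/16$.

We check that good data are admissible. By property 3), their global minimizer is $\w'=r'\theta$ with $0\le r'-\bar r\le2a/L$. Let $\psi_n=F_n-F_n^*$ for the loss in Lemma~\ref{lem:hard}, and let $\w_n$ be its minimizer. Smoothness and $\|\nabla\psi_n\|^2\le2L\psi_n$ give
\[
\psi_n(\w')\le2\psi_n(\bar r\theta)+L(r'-\bar r)^2\le\Gamma_n/20+4a^2/L.
\]
The realized loss $\hat F_n$ differs from $F_n$ by a linear function of slope at most $a$. Strong convexity gives $a\|\w-\w_n\|\le\psi_n(\w)+a^2/(2\mu)$. Hence, for all $\w$,
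\begin{align*}
\hat F_n(\w')-\hat F_n(\w)&\le\psi_n(\w')-\psi_n(\w)+a\|\w'-\w_n\|+a\|\w-\w_n\|\\
&\le2\psi_n(\w')+a^2/\mu\le\Gamma_n/10+9a^2/\mu\le\Gamma_n,
\end{align*}
where the last step uses (b). When no random rounding is used, we set $\hat c=c$, and all data are good.

\subsection{Information in the Transcript}

Fix a private protocol. Let $P_\theta$ be the law of its transcript given $\theta$. Let $P_\theta^n$ be the law when client $n$'s records are replaced by zeros, and $Q$ the law when all records are zero. We claim that
\begin{equation}\label{eq:chain}
\KL(P_\theta\|Q)=\sum_n\KL(P_\theta\|P_\theta^n).
\end{equation}
Given $\theta$, the parties' datasets and private randomness are independent. They remain independent given any transcript prefix, because each message updates the conditional law of its sender only. So the conditional law of the next message depends only on the prefix and on the distribution of the sender's dataset. By the chain rule, $\KL(P_\theta\|Q)$ is the sum over steps of the $P_\theta$-expected divergences of these conditional laws. Steps of the PS contribute zero. The law $P_\theta^n$ uses the conditional laws of $Q$ at the steps of client $n$, and those of $P_\theta$ elsewhere. The steps of client $n$ thus contribute exactly $\KL(P_\theta\|P_\theta^n)$, which proves \eqref{eq:chain}.

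By joint convexity of $\KL$, it suffices to bound each summand with the other clients' datasets fixed. A client with $k_n$ deterministic nonzero records contributes at most $\rho_nk_n^2$ by Lemma~\ref{lem:zcdp}. Under (a), $k_n\le1+t_n$ and \eqref{eq:tn} give
\[
\KL(P_\theta\|Q)\le\big(\sqrt{d/4}+\sqrt{d/20000}\big)^2\le9d/32.
\]

Under (b), client $n_0$ contributes at most $d/8$. For $n\in I\setminus\{n_0\}$, let $Q_0$ and $Q_1$ be the transcript laws for $X_n=0$ and $X_n=1$. With $b=20t_n$, bounding $\KL$ by the chi-square divergence gives
\[
\KL\big((1-b)Q_0+bQ_1\,\|\,Q_0\big)\le b^2\big(e^{\mathrm D_2(Q_1\|Q_0)}-1\big)\le b^2(e^{2\rho_n}-1)\le7\rho_nb^2,
\]
since $\rho_n\le1$. Clients outside $I$ contribute at most $400\rho_nt_n^2$. Therefore
\[
\KL(P_\theta\|Q)\le d/8+2800\sum_n\rho_nt_n^2\le9d/32
\]
in this case as well.

Let $\xi=\ip\theta{\hat\w}/\|\hat\w\|\in[-1,1]$, with $\xi=0$ if $\hat\w=0$. If the transcript has law $Q$ and is independent of $\theta$, then $\cosh x\le e^{x^2/2}$ gives $\E e^{t\xi}\le e^{t^2/(2d)}$. The Donsker--Varadhan inequality states that $\E_PX\le\KL(P\|P')+\ln\E_{P'}e^X$. Applied to the true joint law and this product law, it gives $t\,\E\xi\le9d/32+t^2/(2d)$. Taking $t=3d/4$ yields
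\begin{equation}\label{eq:align}
\E\xi\le3/4.
\end{equation}

\subsection{From Alignment to Excess Loss}

On good data, the realized global loss is $\hat F(\w)=\varphi(\|\w\|)-\bar c\ip\theta\w$, where $\varphi\ge0$ and $\bar c=\ip u{\hat c}\ge\ip uc$. Its minimum satisfies $-\hat F^*\ge\Delta$ by property 2). Put $\xi'=(1+\xi)/2$, so that $\xi\le\xi'$ and $0\le\xi'\le1$. Then
\[
\hat F(\hat\w)=\varphi(\|\hat\w\|)-\xi\bar c\|\hat\w\|\ge\xi'\big(\varphi(\|\hat\w\|)-\bar c\|\hat\w\|\big)\ge\xi'\hat F^*.
\]
The excess loss on good data is thus at least $\Delta(1-\xi)/2$. Good data are admissible and have probability at least $15/16$. By \eqref{eq:align}, the worst-case expected excess loss of the protocol is at least
\[
\Delta\,\E\Big[\frac{1-\xi}2\,\mathbb I\{\text{good}\}\Big]\ge\Delta\Big(\frac18-\frac1{16}\Big)=\frac{r_*W(r_*)}{3.2\cdot10^7}.
\]
This proves Theorem~\ref{thm:minimax}. \hfill$\square$

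\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

\begin{proof}
Here $V_{\rm inv}=\kappa v/(1+\kappa)$ and $V_{\rm uni}=(1+\kappa)v/4$. The hypothesis of Corollary~\ref{cor:geo} holds, which gives the stated value of $r_*W(r_*)$.

For the lower bounds, take $F_n(\w)=a_n\|\w\|^2/2$ with $a_n\in[\mu,L]$, and $\w^0=\w^*=0$. We show that if $\ip pa\le2\mu$, then both outputs have expected squared norm at least an absolute constant times $V/\mu^2$.

The iteration is $\w^t=(1-\eta_t\bar a_t)\w^{t-1}-\eta_t\bar{\mathbf Z}_t$, where $\bar a_t$ and $\bar{\mathbf Z}_t$ are the averages of the curvatures and noises over $\mathcal S_t$. We have $\E\bar a_t=\ip pa$ and $\E\|\bar{\mathbf Z}_t\|^2=TV$. Either output has the form $-\sum_jx_j\bar{\mathbf Z}_j$, where $x_j\ge0$ depends only on the selections after iteration $j$. The summands are orthogonal in expectation, and $x_j$ is independent of $\bar{\mathbf Z}_j$. The expected squared norm is therefore at least $TV\sum_j(\E x_j)^2$.

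Let $T/4\le j\le T/2$. There are at least $T/8$ such integers, since $T\ge\gamma\ge8$. For each of them, $\eta_j\ge1/(\mu T)$. The weights $\alpha_t$ increase, so either output puts weight at least $1/2$ on the iterates $\w^t$ with $t\ge j$. For these $t$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives
\[
\E\prod_{i=j+1}^t(1-\eta_i\bar a_i)\ge\prod_{i=j+1}^T\Big(1-\frac4{i+\gamma}\Big)\ge(j/T)^8\ge4^{-8}.
\]
Thus $\E x_j\ge4^{-8}/(2\mu T)$, which proves the claim.

For uniform selection, take $a=(\mu,\mu)$. The excess loss is $\mu\|\w\|^2/2$ and $V\ge\kappa v/4$. For inverse-variance selection, take $a=(\mu,L)$, so that $\ip pa=2L/(1+\kappa)\le2\mu$. The excess loss is at least $L\|\w\|^2/4$ and $V\ge v/2$. In both cases the expected excess loss is at least an absolute constant times $\kappa v/\mu$.
\end{proof}

\end{document}
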